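\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\maG}{\mathcal G}
\newcommand{\maB}{\mathcal B}
\newcommand{\maH}{\mathcal H}
\newcommand{\maR}{\mathcal R}
\newcommand{\maZ}{\mathcal Z}
\newcommand{\sfM}{\mathsf M}
\newcommand{\sfH}{\mathsf H}
\newcommand{\en}{\mathsf e}
\newcommand{\vn}{\mathsf v}
\newcommand{\inj}{\mathsf{inj}}
\renewcommand{\hom}{\mathsf{hom}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}

\title{Identifying Sparse Random Graphs by Counting Small Motifs}
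\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large motifs must be for their counts to identify a sparse \ER graph $\maG(n,p)$ up to isomorphism. Motifs with $(1+o(1))\log(n^2p)/\log(1/x)$ edges are necessary and sufficient, where $x$ solves $R(x)=(\log n)^{-\log(np)/\log n}$ and $R$ is the generating function of unlabeled rooted trees. This holds whenever $(\log n)^{\omega(1)}\le np\le n^{o(1)}$, and also for $p=n^{-a}$ with any constant $0<a<1$. At the sparse end the threshold is $\log n/\log(1/\alpha)$, where $\alpha\approx0.338$ is Otter's constant. For $p=n^{-a}$ it is $\frac{2-a}{1-a}\log n/\log\log n$. In particular, counts of motifs of this size are asymptotically sufficient statistics for testing correlation between two unlabeled random graphs.
\end{abstract}

\section{Introduction}

Counting small subgraphs, or motifs, is a standard way to turn an unlabeled graph into a vector. Such vectors are used in several areas:
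\begin{itemize}
\item In network science, they serve to compare and classify networks~\cite{milo}.
\item In graph learning, homomorphism numbers define embeddings of graphs, and one would like to invert these embeddings~\cite{gervens}.
\item In correlation detection, efficient tests compare the counts of balanced graphs~\cite{barak}, trees~\cite{mao} or bounded degree motifs~\cite{huang} in two graphs.
\end{itemize}
In each case one would like to know when the vector retains all the information in the graph.

Huang and Yang~\cite[Section 1.2]{huang} motivate their test by the fact that sufficiently many homomorphism numbers determine a graph. The theorems of Lov\'asz~\cite{lovasz} and M\"uller~\cite{muller77} that they quote use motifs almost as large as the graph itself. Their test uses small motifs, and its power depends on how fast the number of motifs grows: exponentially for trees, and superexponentially for bounded degree graphs. We show that this growth rate also decides, to first order, when motif counts identify a sparse random graph.

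Write $\hom(\sfM,G)$ and $\inj(\sfM,G)$ for the numbers of homomorphisms and injective homomorphisms from a motif $\sfM$ to a graph $G$.

\begin{definition}[Identification size]
Two graphs $G,G'$ are \emph{$k$-equivalent} if $\inj(\sfM,G)=\inj(\sfM,G')$ for every connected motif $\sfM$ with at most $k$ edges, including the single vertex. The \emph{identification size} $k(G)$ is the least $k$ such that every graph $k$-equivalent to $G$ is isomorphic to $G$.
\end{definition}

Below, $G$ is random but the competitor $G'$ is arbitrary.

\subsection{Main Results}

Let $G\sim\maG(n,p)$, and put $d=np$ and $\delta=\log d/\log n$. Throughout the paper we assume one of two regimes:
\[
\text{(I)}\quad (\log n)^{\omega(1)}\le d\le n^{o(1)};\qquad\qquad
\text{(II)}\quad p=n^{-a}\ \text{ for a constant }0<a<1 .
\]
Let $R(x)=x+x^2+2x^3+4x^4+\cdots$ count unlabeled rooted trees by their number of vertices. Its radius of convergence is Otter's constant $\alpha\approx0.338$, and $R(\alpha)=1$~\cite{otter}. Define $c$, $x\in(0,\alpha]$, $\kappa$ and $k^*$ by
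\begin{equation}\label{eq:kstar}
c=\delta\log\log n,\qquad R(x)=e^{-c},\qquad \kappa=\log\frac1x,\qquad k^*=\frac{\log(nd)}{\kappa}.
\end{equation}

\begin{theorem}\label{thm:main}
In regimes (I) and (II), for every constant $\eps>0$,
\[
\P\big[(1-\eps)k^*\le k(G)\le(1+\eps)k^*\big]\to1 .
\]
\end{theorem}

The threshold takes the following forms.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
Average degree & $k^*$, up to a factor $1+o(1)$\\
\midrule
$\log\log n\ll\log d\ll\log n/\log\log n$ & $\log n/\log(1/\alpha)\approx0.923\log n$\\
$d=n^{c/\log\log n}$ with $c$ constant & $\log n/\log\big(1/R^{-1}(e^{-c})\big)$\\
$\log n/\log\log n\ll\log d\ll\log n$ & $(\log n)^2/(\log d\cdot\log\log n)$\\
$d=n^{1-a}$ & $\frac{2-a}{1-a}\,\log n/\log\log n$\\
\bottomrule
\end{tabular}
\end{center}
At most $e^{(1+o(1))\kappa k}$ connected motifs with up to $k\asymp k^*$ edges can occur in a typical $G$, and $G$ has about $nd/2$ edges. The theorem says that the counts identify $G$ essentially as soon as they outnumber its edges.

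The first consequence concerns the testing problem of~\cite{huang}. Under $\mathcal P_0$, the graphs $G_1,G_2$ are independent copies of $\maG(n,p)$. Under $\mathcal P_1$ they have the same marginals, and their edges have correlation $\rho$ along a uniformly random hidden bijection.

\begin{corollary}\label{cor:test}
Let $k\ge(1+\eps)k^*$. For every $\rho=\rho_n$, there is a test that depends only on the counts in $G_1$ and $G_2$ of connected motifs with at most $k$ edges, and whose Type I and Type II errors sum to $1-\mathrm{TV}(\mathcal P_0,\mathcal P_1)+o(1)$.
\end{corollary}

\begin{proof}
The likelihood ratio depends only on the isomorphism classes of $G_1$ and $G_2$. Under either hypothesis, the counts determine both classes with probability $1-o(1)$.
\end{proof}

For example, take $d$ in the first row of the table and a constant $0<\rho<\sqrt\alpha$. Polynomials of degree $O(\log n)$ then fail to strongly separate the hypotheses~\cite{ding}, although the total variation distance tends to one~\cite{wu}. By Corollary~\ref{cor:test}, some function of the counts of motifs with at most $0.93\log n$ edges has vanishing error. At this size, the Otter barrier is therefore not caused by a loss of information in the counts.

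The second consequence measures motifs by their vertices. The \emph{$j$-deck} of $G$ is the multiset of isomorphism types of its induced subgraphs on $j$ vertices.

\begin{corollary}\label{cor:deck}
With high probability, the least $j$ for which the $j$-deck determines $G$ is $(1-\delta+o(1))k^*$.
\end{corollary}

\subsection{Motif Statistics}\label{sec:features}

For a rooted graph $\sfM$, not necessarily connected, let $\hom(\sfM,G;u)$ count the homomorphisms that send the root to $u$. A \emph{feature of size $j$} is a real linear combination of the functions $u\mapsto\hom(\sfM,G;u)$ over rooted graphs with at most $j$ edges. Its coefficients may be chosen after seeing the graphs. We write $f$ for its values on $G$ and $f'$ for its values on $G'$. Let $A$ be the adjacency matrix. We use three standard facts.
\begin{itemize}
\item Sizes add under pointwise products, by gluing roots. If $f$ has size $j$, then $Af$ has size $j+1$.
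\item Each of $\hom(\sfM,\cdot)$ and $\inj(\sfM,\cdot)$ is a linear combination of the other over the quotients of $\sfM$~\cite[Section 5.2]{lovasz}, with or without roots. Taking a quotient preserves connectivity and does not increase the number of edges. In particular, rooted injective counts are features.
\item Homomorphism numbers multiply over components. So $k$-equivalent graphs have the same homomorphism numbers from all graphs with at most $k$ edges, and
\begin{equation}\label{eq:sum}
\sum_{u\in V(G)}f(u)=\sum_{u'\in V(G')}f'(u')\qquad\text{for every feature $f$ of size $k$.}
\end{equation}
\end{itemize}

A vector $z$ of $D$ small features turns the vertices into $n$ points of $\R^D$, and~\eqref{eq:sum} gives their moments up to some order $r$. At the threshold, $D^r$ is about $nd$. The usual way to recover $n$ points from moments is to pair two polynomials of degree $r/2$. This needs $D^{r/2}\ge n$, so it does not reach $k^*$ in either regime.

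In regime (I) we avoid this loss by an entropy argument. The features of any competitor can be described with far fewer bits than $G$ contains. A union bound then shows that polynomials on the two point sets together span barely more than $n$ dimensions. A Pl\"unnecke-type inequality forces most points to coincide, and the expansion of $G$ extends this to all points. In regime (II) we cover the edges of $G$ by motifs that occur so rarely that each leaves a very small moment problem.

\subsection{Related Work}

\emph{Reconstruction from subgraphs.} M\"uller~\cite{muller76} proved that almost every graph is determined by its subgraphs on $(1/2+\eps)n$ vertices; see~\cite{kostochka} for a survey. Farhadian~\cite{farhadian} reduced this to $3\log_2n$ vertices by using an induced subgraph that occurs exactly once. Grochow and Urisman~\cite{grochow} relate such statements to separating polynomial invariants. The two reconstruction theorems concern $p=1/2$, and we know of no earlier published sharp threshold for sparse $\maG(n,p)$. In shotgun assembly~\cite{mossel,johnston,chen} one observes whole balls around the vertices. In our regimes these have far more than $k^*$ edges.

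\emph{Motif counts in correlated graphs.} Centered counts of trees, and the role of Otter's constant, come from Mao, Wu, Xu and Yu~\cite{mao}. Large families of individually rare subgraphs were used for graph matching by Barak et al.~\cite{barak}, and Section~\ref{sec:rare} builds on that idea. Inserting an arbitrary matching into a fixed skeleton is the device of~\cite{huang}. Evenly spaced chords go back to the balanced graphs of Ruci\'nski and Vince~\cite{rucinski}.

\emph{Tools from other areas.} Recovering a few points from moments by interpolation is classical and is closely related to uniqueness of tensor decompositions~\cite{kruskal}. Lemma~\ref{lem:entropy} uses a pivot argument in the style of Odlyzko~\cite{odlyzko}. Lemma~\ref{lem:petridis} is Petridis's proof~\cite{petridis} of Pl\"unnecke's inequality with dimension in place of cardinality; see~\cite{lecouvey} for such linear analogues. Our use of unique neighbors follows the analysis of expander codes~\cite{sipser}.

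\subsection{Notation and Paper Organization}

Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$. Implicit constants may depend on $\eps$ and $a$, and $n$ is always large. We write $V=V(G)$ and $V'=V(G')$. For a vertex set $X$, let $N(X)$ be the set of vertices with a neighbor in $X$, and let $\en(X)$ be the number of edges inside $X$. Since $R(x)/x$ increases from $1$ to $1/\alpha$, we have
\begin{equation}\label{eq:kappa}
\max\{c,1\}\le\kappa\le c+\log(1/\alpha),\qquad \kappa=o(\log d),\qquad \log k^*=(1+o(1))\log\log n .
\end{equation}

Section~\ref{sec:general} constructs the features and proves the lower bound. Sections~\ref{sec:sub} and~\ref{sec:rare} prove the upper bound in regimes (I) and (II). Section~\ref{sec:discussion} lists what remains open. The longer calculations are in the appendices.

\section{General Motif Features}\label{sec:general}

\subsection{Incoherence via Moment Estimation}

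Call a list of vectors $(z_u)$ \emph{$\mu$-incoherent} if they are nonzero and $|\langle z_u,z_w\rangle|\le\mu\|z_u\|\|z_w\|$ for all $u\ne w$. We obtain such vectors from the following families.

\begin{definition}\label{def:adm}
Let $\gamma>0$ and $\Delta$ be constants. Let $\maH$ consist of $D$ pairwise non-isomorphic connected rooted graphs, each with $s\ge1$ non-root vertices. We call $\maH$ \emph{$(\gamma,\Delta)$-admissible} if:
\begin{enumerate}
\item each $\sfH\in\maH$ has maximum degree at most $\Delta$ and remains connected when its root is deleted;
\item $n^{|X|}p^{\en(X\cup\{\mathrm{root}\})}\ge d^{\gamma|X|}$ for each $\sfH\in\maH$ and each set $X$ of its non-root vertices;
\item $(\log n)^5\le D\le(2\Delta)^{-2s}d^{\gamma/20}$.
\end{enumerate}
\end{definition}

For a subgraph $S$ of $K_n$, put $\chi_S=\prod_{e\in E(S)}(A_e-p)/\sqrt{p(1-p)}$. Let $N_\sfH$ be the number of copies of $\sfH$ in $K_n$ with a given root. Define $z_u\in\R^D$ by
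\begin{equation}\label{eq:z}
z_{u,\sfH}=N_\sfH^{-1/2}\sum_{S\text{ a copy of $\sfH$ rooted at }u}\chi_S .
\end{equation}
Expanding the products shows that this coordinate is a feature whose size is the number of edges of $\sfH$.

\begin{proposition}\label{prop:incoherent}
If $\maH$ is admissible, then w.h.p.\ $(z_u)_{u\in V}$ is $\mu$-incoherent with $\mu=(\log n)^2/\sqrt D$.
\end{proposition}

The proof is in Appendix~\ref{apd:incoherent}. Incoherence gives the following interpolation properties.

\begin{lemma}\label{lem:interp}
Let $(z_u)_{u\in U}$ be $\mu$-incoherent and let $j\ge1$.
\begin{enumerate}
\item[(a)] On these points, polynomials of degree at most $j$ span at least $|U|/(1+|U|\mu^{2j})$ dimensions.
\item[(b)] If $|U|\mu^j<1$, the tensors $z_u^{\otimes j}$ are linearly independent, so there are polynomials $\lambda_u$ of degree $j$ with $\lambda_u(z_w)=\mathbf 1\{u=w\}$ for $u,w\in U$. Let $\zeta_u$ be $z_u$, possibly extended by further coordinates. Then
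\[
q_U(\zeta)=\Big(1-\sum_{u\in U}\lambda_u(z)\Big)^2+\sum_{u\in U}\lambda_u(z)^2\,\|\zeta-\zeta_u\|^2
\]
is nonnegative, has degree at most $2j+2$, and vanishes exactly on $\{\zeta_u:u\in U\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix $K$ of the normalized tensors has unit diagonal, and its other entries are at most $\mu^j$ in absolute value. Part (a) follows from $\operatorname{rank}K\ge(\operatorname{tr}K)^2/\operatorname{tr}K^2$. In (b), $K$ is strictly diagonally dominant, hence invertible. Clearly $q_U(\zeta_u)=0$. Conversely, if $q_U(\zeta)=0$, then some $\lambda_u(z)$ is nonzero, and therefore $\zeta=\zeta_u$.
\end{proof}

\subsection{Enumeration of Motif Families}\label{sec:enum}

We next build admissible families that grow at rate close to $\kappa$ in regime (I). Fix $0<\eps<1/10$ and put $\beta=\min\{(1-\eps)\delta,1/4\}$. For integers $\ell$ and $t$, the construction has three steps.
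\begin{enumerate}
\item Take a path $0,1,\dots,\ell$ rooted at $0$. Mark each $i\ge1$ with $\lfloor2\beta i\rfloor>\lfloor2\beta(i-1)\rfloor$. No two marked vertices are adjacent.
\item Put $m=\lfloor\beta\ell\rfloor$, and join the first $2m$ marked vertices by an arbitrary perfect matching. Its edges are called chords.
\item Identify each of $1,\dots,\ell$ with the root of an arbitrary tree on at most $t$ vertices.
\end{enumerate}
In regime (I), the choice of chords contributes a factor of about $e^c$ per path vertex. The trees contribute about $R(x)$ per path vertex to the generating function. This explains the equation $e^cR(x)=1$ in~\eqref{eq:kstar}.

\begin{proposition}\label{prop:z}
For each $0<\eps<1/10$ there are a constant $\nu>0$, a number $\mu\le d^{-\nu}$, and a vector $z$ of $D\le d^{1/10}$ features of the form~\eqref{eq:z}, of size $\sigma\le\eps\log d/\kappa$, such that:
\begin{enumerate}
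\item[(a)] w.h.p.\ $(z_u)_{u\in V}$ is $\mu$-incoherent;
\item[(b)] each coordinate of $z$ takes at most $\exp(O(\log^3n))$ values over all $n$-vertex graphs;
\item[(c)] in regime (I), $\mu^2\le\exp(-(1-6\eps)\kappa\sigma)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{apd:z}. The next lemma, proved in Appendix~\ref{apd:light}, shows that the rate $\kappa$ cannot be exceeded. Given $k$, call a graph \emph{light} if each of its subgraphs with $v$ vertices and $v+j\le k$ edges, where $j\ge1$, satisfies $(4d)^v(2kp)^j\ge k^{-3}$.

\begin{lemma}\label{lem:light}
Let $k\asymp k^*$. Then $G$ is light w.h.p. In a light graph, every subgraph with $v$ vertices and $v+j\le k$ edges has $j\le(1+o(1))\delta(v+j)$. There are at most $e^{(1+o(1))\kappa k}$ light connected motifs with at most $k$ edges.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $k=\lfloor(1-\eps)k^*\rfloor$. A light graph contains only light motifs. By Lemma~\ref{lem:light}, its vector of counts is supported on a fixed set of $(nd)^{1-\eps+o(1)}$ coordinates, and each count is at most $n^{k+1}$. Light graphs therefore produce only $e^{o(nd)}$ count vectors. Each vector belongs to at most one isomorphism class with identification size at most $k$. Each class has probability at most $n!\,(1-p)^{\binom n2}\le e^{-nd/3}$. Hence $\P[k(G)\le k]=o(1)$.
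\end{proof}

\section{Subpolynomial Degrees: Identification Guarantees}\label{sec:sub}

Assume regime (I), fix $0<\eps<1/10$, and take $z,D,\sigma,\mu,\nu$ from Proposition~\ref{prop:z}. Let $g=\lceil2/\nu\rceil$, so that $4d\mu^g<1$. Let $r$ be the least integer with $\mu^{2r}\le1/(nd)$, and set
\[
j_0=(2g+2)\sigma+1,\qquad J=2j_0+\Big\lceil\frac{\log n}{\log(d/2)}\Big\rceil,\qquad k=r\sigma+J+j_0,\qquad h=\lceil n/d^{1/4}\rceil .
\]
We have $r\le\log n$. By~\eqref{eq:kappa} and $\delta\to0$, both $\sigma$ and $J$ are $o(k^*)$. Proposition~\ref{prop:z}(c) then gives
\begin{equation}\label{eq:budget}
k\le\frac{1+o(1)}{1-6\eps}\,k^* .
\end{equation}

W.h.p.\ $G$ has the following properties:
\begin{equation}\label{eq:expand}
\text{all degrees lie in }[0.99d,1.01d],\qquad |N(S)|\ge0.9d|S|\ \text{ whenever }|S|\le n/(20d).
\end{equation}
Indeed, for such $S$ the variable $|N(S)\setminus S|$ is binomial with mean at least $0.97d|S|$. Since $d\gg\log n$, both properties follow from Chernoff's bound and a union bound.

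Let $G'$ be $k$-equivalent to $G$. For $j\le k$, write $u\sim_ju'$ if $\hom(\sfM,G;u)=\hom(\sfM,G';u')$ for every connected rooted $\sfM$ with at most $j$ edges. Components that avoid the root contribute equal factors in the two graphs, so all features of size $j$ then agree at $u$ and $u'$. Let
\[
B_j=\{u\in V:\text{ there is no $u'\in V'$ with }u\sim_ju'\}.
\]
These sets increase with $j$. We show first that $|B_J|=o(n)$, and then that $B_{j_0}$ is empty.

\subsection{Matching Most Vertices via an Entropy Comparison}

We compress the relation $\sim_J$ into one coordinate. Form a linear combination $\xi$ of the connected rooted homomorphism counts with at most $J$ edges, with independent uniform coefficients in $\{1,\dots,n^3\}$. If $u\not\sim_Ju'$, then $\xi(u)=\xi'(u')$ has probability at most $n^{-3}$. So we may fix coefficients for which
\[
\xi(u)=\xi'(u')\ \Longrightarrow\ u\sim_Ju' .
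\]
The feature $\xi$ has size $J$, and its values are nonnegative integers bounded by $\exp(O(\log^2n))$. Put $\zeta_u=(z_u,\xi(u))$ and $\zeta'_{u'}=(z'_{u'},\xi'(u'))$. By Proposition~\ref{prop:z}(b), all these vectors lie in a set $\maZ\subset\R^{D+1}$ that depends on neither $G$ nor $G'$, with
\begin{equation}\label{eq:lists}
|\maZ|^{2n}\le\exp(O(nD\log^3n))\le\exp(nd^{1/5}).
\end{equation}

Identify each of $V,V'$ with $[n]$. Any two lists $\zeta,\zeta'\in\maZ^n$ define the following spaces of real functions on the disjoint union $V\sqcup V'$:
\begin{itemize}
\item $W$, the polynomials of degree at most $r$ in the first $D$ coordinates;
\item $\maB$, the affine functions of all $D+1$ coordinates;
\item $\mathcal N$, the functions in $W\maB$ that vanish on $V'$, regarded as a subspace of $\R^V$.
\end{itemize}
Here a product of two spaces is the span of the pointwise products. Let $\Psi$ be the matrix with rows $z_u^{\otimes g}$, $u\in V$, where $z_u$ consists of the first $D$ coordinates of $\zeta_u$.

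\begin{lemma}\label{lem:entropy}
W.h.p.\ the following holds for all $\zeta,\zeta'\in\maZ^n$ with $(z_u)_{u\in V}$ $\mu$-incoherent: if every column of $A\Psi$ is orthogonal to $\mathcal N$, then $\dim\mathcal N<h$.
\end{lemma}

\begin{proof}
Fix such lists with $\dim\mathcal N\ge h$. Then $\Psi$ and $\mathcal N$ are deterministic. Choose $P\subset V$ with $|P|=h$ such that $\mathcal N$ projects onto $\R^P$. A vector supported on $P$ and orthogonal to $\mathcal N$ must be zero.

Condition on the adjacency of all pairs not contained in $P$. Suppose two completions $A_1,A_2$ both have maximum degree at most $2d$ and satisfy the orthogonality condition. The columns of $(A_1-A_2)\Psi$ are supported on $P$ and orthogonal to $\mathcal N$, so they vanish. Each row of $A_1-A_2$ has at most $4d$ nonzero entries, and any set of at most $4d$ rows of $\Psi$ is linearly independent by Lemma~\ref{lem:interp}(b). Thus $A_1=A_2$.

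A single completion has probability at most $(1-p)^{\binom h2}\le\exp(-n\sqrt d/3)$. The lemma follows from~\eqref{eq:expand}, \eqref{eq:lists} and a union bound.
\end{proof}

\begin{proposition}\label{prop:most}
W.h.p., every $G'$ that is $k$-equivalent to $G$ satisfies $|B_J|=O(rh)=o(n)$.
\end{proposition}

\begin{proof}
Assume the conclusions of Proposition~\ref{prop:z}(a) and Lemma~\ref{lem:entropy}, and take the actual lists of $G$ and $G'$. Each function in $W\maB$ is a feature of size $r\sigma+J$, and each column of $A\Psi$ is a feature of size $j_0$. Applying~\eqref{eq:sum} to their product shows that these columns are orthogonal to $\mathcal N$. Hence
\[
\dim\mathcal N<h,\qquad \dim W\le\dim W\maB\le n+h .
\]
By Lemma~\ref{lem:interp}(a), the restriction of $W$ to $V$ has dimension at least $n-n/d\ge n-h$. Therefore $\dim W\ge n-h$, and the kernels of the restrictions from $W$ to $V$ and to $V'$ have dimensions at most $2h$ and $h$.

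Let $B'$ be the set of $u'\in V'$ with $\zeta'_{u'}\notin\{\zeta_u:u\in V\}$, and put $b=|B'|$. We claim that $b=O(rh)$, and we may assume $b>4h$. Let $Y$ consist of the functions in $W$ that vanish on $V'\setminus B'$. Then
\[
\dim Y\ge(n-h)-(n-b)=b-h,\qquad \dim Y\maB\le b+\dim\mathcal N\le b+h .
\]
Choose $X_0\subset Y$ of dimension at least $b-4h$ that meets the sum of the two kernels trivially. Restriction to $V$ and restriction to $B'$ are both injective on $X_0$. Lemma~\ref{lem:petridis} gives a nonzero subspace $X\subset X_0$ with
\begin{equation}\label{eq:slow}
\dim X\maB^i\le\Big(\frac{b+h}{b-4h}\Big)^i\dim X\qquad\text{for all }i\ge1 .
\end{equation}

Since $n\mu^{2r}<1$, Lemma~\ref{lem:interp}(b) gives $q_V\in\maB^{4r+2}$ that vanishes on $V$ and is positive on $B'$. We never apply~\eqref{eq:sum} to $q_V$, so its size as a feature does not matter. Injectivity on $B'$ gives $\dim q_VX=\dim X$, and injectivity on $V$ gives $X\cap q_VX=\{0\}$. Both spaces lie in $X\maB^{4r+2}$, because $1\in\maB$. By~\eqref{eq:slow},
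\[
2\le\Big(1+\frac{5h}{b-4h}\Big)^{4r+2},
\]
which proves the claim.

Finally, the restriction of $W$ to $V'$ has dimension at least $n-2h$, so $\zeta'$ takes at least $n-2h$ distinct values. At least $n-2h-b$ of these have the form $\zeta_u$. By the choice of $\xi$, the corresponding vertices $u$ lie outside $B_J$. Thus $|B_J|\le2h+b$.
\end{proof}

\subsection{Matching All Vertices via Expansion}

\begin{proposition}\label{prop:all}
Suppose that~\eqref{eq:expand} holds and $(z_u)_{u\in V}$ is $\mu$-incoherent. If $G'$ is $k$-equivalent to $G$ and $|B_J|<n/50$, then $G'\cong G$.
\end{proposition}

\begin{proof}
\emph{Step 1: neighborhoods of matched vertices.} Let $w\sim_{j_0}w'$, and apply Lemma~\ref{lem:interp}(b) with $U=N(w)$, $j=g$ and $\zeta=z$. The feature $A\,q_U(z)$ vanishes at $w$, and so also at $w'$. Every neighbor of $w'$ therefore has its $z'$-value in $\{z_u:u\in U\}$. The feature $A\,\lambda_u(z)$ shows that each of these values occurs exactly once. We obtain a bijection $u\mapsto u'$ from $N(w)$ to $N(w')$ with $z_u=z'_{u'}$.

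If $w\sim_{j+j_0}w'$, then the features $A(\lambda_u(z)f)$, with $f$ of size $j$, show that $u\sim_ju'$. Consequently
\begin{equation}\label{eq:nbr}
N(B_j)\subset B_{j+j_0}.
\end{equation}

\emph{Step 2: growth at the cost of one edge.} Let $j_0\le j<J$ and $|B_j|\le n/(40d)$. We claim that
\begin{equation}\label{eq:grow}
|B_{j+1}|\ge\tfrac d2|B_j| .
\end{equation}
For each $u\notin B_j$ choose $\pi(u)$ with $u\sim_j\pi(u)$. The vectors $z_u$ are distinct, so $\pi$ is injective and misses exactly $|B_j|$ vertices of $V'$. Let $S$ consist of $B_j$ and of all $u$ for which $z_u$ is the $z'$-value of a missed vertex. Then $|S|\le2|B_j|$. For $u\notin S$, the only vertex of $V'$ with value $z_u$ is $\pi(u)$.

Suppose that $w$ has exactly one neighbor $u_0$ in $S$, and that $u_0\in B_j$. If $w\sim_{j+1}w'$, then by Step 1 the set $N(w')$ consists of $\pi(N(w)\setminus\{u_0\})$ and one further vertex $u_0'$. For any $f$ of size $j$, compare $Af$ at $w$ and $w'$ and cancel the matched neighbors. This gives $f(u_0)=f'(u_0')$, contradicting $u_0\in B_j$. So every such $w$ lies in $B_{j+1}$.

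By~\eqref{eq:expand}, there are at most $2(1.01-0.9)d|S|\le0.44d|B_j|$ adjacent pairs $(u,w)$ in which $u\in S$ and $w$ has two or more neighbors in $S$. There are at least $0.99d|B_j|$ adjacent pairs with $u\in B_j$. This proves~\eqref{eq:grow}.

\emph{Step 3: conclusion.} If $B_{j_0}\ne\emptyset$, then~\eqref{eq:grow} and the choice of $J$ give $|B_{J-j_0}|>n/(40d)$. By~\eqref{eq:nbr} and~\eqref{eq:expand}, we get $|B_J|\ge0.9d\lfloor n/(40d)\rfloor\ge n/50$, a contradiction. So every $u$ has a partner $\pi(u)$ with $u\sim_{j_0}\pi(u)$. The map $\pi$ preserves $z$ and is therefore a bijection. By Step 1 it sends $N(u)$ onto $N(\pi(u))$.
\end{proof}

Propositions~\ref{prop:most} and~\ref{prop:all} show that $k(G)\le k$ w.h.p. Since $\eps$ is arbitrary, \eqref{eq:budget} proves the upper bound of Theorem~\ref{thm:main} in regime (I).

\section{Extension to Polynomial Degrees via Rare Motifs}\label{sec:rare}

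Now let $p=n^{-a}$.Interpolating on a whole neighborhood is no longer cheap, so we interpolate on the few vertices selected by a rare motif.

Fix $0<\eps<1/10$. For every $\eta>0$, the integers $\en$ with $a\en$ within $\eta$ of an integer have bounded gaps. We can therefore choose integers $\en=(1+\eps+o(1))k^*$ and $\vn$ with $\vn-a\en\to0$. In this section and its deferred proofs, put $m=\en-\vn$ and $\theta=\en/\vn$, so that $\theta\to1/a$. Then
\begin{equation}\label{eq:tune}
n^{\vn}p^{\en}=n^{o(1)},\qquad \vn^m=n^{(2-a)(1+\eps)+o(1)},\qquad C^{\en}=n^{o(1)}\ \text{ for every constant }C .
\end{equation}

Take a cycle on $1,\dots,\vn$ and call $\{\vn,1\}$ its \emph{root edge}. Give vertex $i$ exactly $\lfloor2mi/\vn\rfloor-\lfloor2m(i-1)/\vn\rfloor$ half-edges. A perfect matching of the half-edges creates $m$ chords, and hence a motif with $\en$ edges and bounded degree.

An arc of $L$ vertices carries at most $2(\theta-1)L+1$ half-edges. Suppose that a subgraph has $b$ vertices and does not contain the whole cycle, and that its cycle edges divide these vertices into $i$ arcs. Its number of edges is then at most
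\begin{equation}\label{eq:arcs}
(b-i)+(\theta-1)b+i/2=\theta b-i/2 .
\end{equation}
Let $\maR$ be the set of matchings that give a simple graph satisfying
\begin{equation}\label{eq:rooted}
\en(X)-1\le\theta(|X|-2)-\min\{\theta-1,1\}
\quad\text{whenever }\{1,\vn\}\subset X,\ \ 3\le|X|\le(1-\eps/4)\vn .
\end{equation}
We identify these matchings with their motifs.

\begin{lemma}\label{lem:family}
The family $\maR$ contains an $\Omega(1)$ fraction of all the matchings.
\end{lemma}

\begin{proposition}\label{prop:rare}
For every constant $\nu>0$, the following hold w.h.p.:
\begin{enumerate}
\item[(a)] $\inj(\sfM,G)\le d^{\nu}/3$ for every $\sfM\in\maR$;
\item[(b)] every edge of $G$ is the image of the root edge under an embedding of some $\sfM\in\maR$.
\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{apd:family} and~\ref{apd:rare}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}, regime (II)]
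Take $z,\sigma,\nu$ from Proposition~\ref{prop:z}, so that $\sigma\le\eps k^*$. Suppose that $G$ satisfies the conclusions of Propositions~\ref{prop:z} and~\ref{prop:rare} and has no isolated vertex. Let $G'$ be $k$-equivalent to $G$, where $k=\en+4\sigma\le(1+5\eps+o(1))k^*$.

Fix an edge $u_0w_0$ of $G$, and choose $\sfM$ for it by Proposition~\ref{prop:rare}(b). Let $\phi(u,w)$ count the embeddings of $\sfM$ that send the root edge to $(u,w)$, so that $\phi(u_0,w_0)>0$. Define $\phi'$ in $G'$ in the same way. As in Section~\ref{sec:features}, every polynomial $Q$ of degree at most $4$ satisfies
\begin{equation}\label{eq:pair}
\sum_{u,w}\phi(u,w)\,Q(z_u,z_w)=\sum_{u',w'}\phi'(u',w')\,Q(z'_{u'},z'_{w'}).
\end{equation}
The set $U$ of endpoints of pairs in the support of $\phi$ has fewer than $1/\mu$ elements, so Lemma~\ref{lem:interp}(b) applies with $j=1$. Take $Q(y,\tilde y)=q_U(y)+q_U(\tilde y)$. The left side of~\eqref{eq:pair} vanishes, so all endpoints in the support of $\phi'$ have values in $\{z_u:u\in U\}$. Taking $Q(y,\tilde y)=\lambda_{u_0}(y)\lambda_{w_0}(\tilde y)$ now shows that $G'$ has an edge whose endpoints have the values $z_{u_0}$ and $z_{w_0}$.

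Each of the $n$ distinct vectors $z_u$ thus occurs on $V'$, and therefore occurs exactly once. The resulting bijection sends edges to edges. The graphs have equally many edges, so it is an isomorphism.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deck}]
Given $n$, the $j$-deck is equivalent to the counts of connected motifs with at most $j$ vertices. A connected motif with $k$ edges has at most $k+1$ vertices, which gives the upper bound in regime (I). In regime (II), \eqref{eq:pair} involves only motifs with at most $\vn+4\sigma\le(a+O(\eps))k^*$ vertices.

For the lower bound, let $j\le(1-\eps)(1-\delta)k^*$ and $k=\lfloor(1-\eps/2)k^*\rfloor$. By Lemma~\ref{lem:light}, no $j$ vertices of a light graph span $k$ edges. So light graphs have only $e^{o(nd)}$ different $j$-decks, and the argument of Section~\ref{sec:enum} applies.
\end{proof}

\section{Discussions and Future Directions}\label{sec:discussion}

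We have located the size at which motif counts become a complete invariant of a sparse \ER graph. One generating function describes the threshold across the range. It is governed by Otter's constant below $d=n^{\Theta(1/\log\log n)}$ and by the superexponential growth of bounded degree families above it. The following questions remain open.
\begin{itemize}
\item \emph{Smaller degrees.} Proposition~\ref{prop:z}(c) needs $D$ to exceed a large power of $\log n$, while Lemma~\ref{lem:entropy} needs $D\ll d$. Our proof therefore does not give the sharp constant when $d$ is a fixed power of $\log n$ or smaller.
\item \emph{Other polynomial densities.} Section~\ref{sec:rare} uses the exact form of $p$ only to arrange~\eqref{eq:tune}. This can fail when $p=n^{-a+o(1)}$ with $a$ rational. We expect the same threshold there but have not proved it.
\item \emph{Efficient inversion.} Theorem~\ref{thm:main} is a uniqueness result. At the threshold only polynomially many counts are nonzero, and we do not know whether $G$ can be recovered from them in polynomial time.
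\end{itemize}

\appendix

\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:incoherent}}\label{apd:incoherent}

Fix vertices $u,w$, possibly equal, and write
\[
Y=\langle z_u,z_w\rangle-D\,\mathbf 1\{u=w\}=\sum_{\sfH\in\maH}N_\sfH^{-1}\sum_{S,S'}\big(\chi_S\chi_{S'}-\mathbf 1\{S=S'\}\big).
\]
Here $S,S'$ are copies of $\sfH$ rooted at $u,w$ respectively, and equality means equality of rooted graphs. Let $L$ be the least even integer with $L\ge\log n$. We will prove
\begin{equation}\label{eq:moment}
\E Y^L\le2(16L\sqrt D)^L .
\end{equation}
Markov's inequality and a union bound then give $|Y|\le400\sqrt D\log n$ for all $u,w$ w.h.p. Since $D\ge(\log n)^5$, this implies the proposition.

Expand $\E Y^L$ over types $\sfH_1,\dots,\sfH_L$ and $2L$ copies $S_i,S_i'$. Each copy of $\sfH$ carries the weight $N_\sfH^{-1/2}$. Let $m_e$ be the number of copies containing the edge $e$. A term vanishes unless $m_e\ge2$ for each edge that occurs. In that case,
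\begin{equation}\label{eq:term}
\Big|\E\prod_{i=1}^L\big(\chi_{S_i}\chi_{S_i'}-\mathbf 1\{S_i=S_i'\}\big)\Big|\le2^L\prod_{e:\,m_e\ge2}p^{-(m_e-2)/2},
\end{equation}
because each standardized edge variable has variance one and is bounded by $p^{-1/2}$.

Call a vertex \emph{bad} if it equals $u$ or $w$, or if it lies in at least three copies. Any other vertex that occurs lies in exactly two copies, and these have the same edges at that vertex. A \emph{bad incidence} is a copy together with one of its bad non-root vertices. A copy is \emph{dirty} if it has a bad incidence, and \emph{clean} otherwise. Suppose there are $q$ dirty copies and $j\ge q$ bad incidences.

\medskip\noindent\textbf{Clean copies.}
A clean copy remains connected when its root is deleted, so it shares all $s$ of its non-root vertices with a single other copy. The two are equal as rooted graphs, and no further copy meets their non-root vertices. The clean copies thus form pairs. If $S_i$ is paired with $S_i'$, the factor $\chi_{S_i}^2-1$ has mean zero and is independent of the rest, so the term vanishes.

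There are at most $4^L(2L)^L$ choices for the set of clean copies and their pairing. Join two indices when they contain paired copies. The type is constant on each component, and a component without a dirty copy has at least two indices. Hence there are at most $D^{L/2+q}$ choices of types. A clean pair of type $\sfH$ has at most $N_\sfH$ positions, which cancels its weight. It contributes no power of $p$ to~\eqref{eq:term}.

\medskip\noindent\textbf{Patterns of dirty copies.}
A pattern records which vertices of the dirty copies coincide with each other or with $u,w$. There are at most $2^{sq}$ choices for the bad incidences, and at most $(3Ls)^j$ ways to identify them. Deleting roots and bad vertices from the dirty copies leaves at most $\Delta j$ components in total, and each is shared with one other copy. In each component there are at most $3Ls$ choices for the mate of one vertex. Exploring along edges, there are at most $\Delta$ choices for each further vertex. So the number of patterns is at most
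\[
(2\Delta)^{sq}(3Ls)^{(\Delta+1)j}.
\]

\medskip\noindent\textbf{Weight of a pattern.}
Order the dirty copies. Let $X_S$ consist of the non-root vertices of $S$ that belong to $\{u,w\}$ or to two earlier copies. The dirty copies use exactly $(sq-\sum_S|X_S|)/2$ vertices outside $\{u,w\}$. An edge of $S$ that belongs to two earlier copies lies within $X_S\cup\{\mathrm{root}\}$. Also $\sum_S|X_S|\ge j/3$, since a vertex outside $\{u,w\}$ lying in $i\ge3$ copies contributes $i-2\ge i/3$. By Condition 2 of Definition~\ref{def:adm}, the number of placements, multiplied by $n^{-sq/2}$ and by the power of $p$ in~\eqref{eq:term}, is at most
\[
\prod_S\big(n^{|X_S|}p^{\en(X_S\cup\{\mathrm{root}\})}\big)^{-1/2}\le d^{-\gamma j/6}.
\]
Finally, $\sfH$ has at most $\Delta^s$ rooted automorphisms, so $N_\sfH^{-1/2}\le(2\Delta)^sn^{-s/2}$.

\medskip
Combining these bounds gives
\[
\E Y^L\le(16L\sqrt D)^L\sum_{j\ge q\ge0}\big[D(2\Delta)^{2s}\big]^q\big[(3Ls)^{\Delta+1}d^{-\gamma/6}\big]^j .
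\]
By Condition 3, the first bracket is at most $d^{\gamma/20}$ and $s=O(\log n)$. The second bracket is $d^{-\gamma/6+o(1)}$ because $d=(\log n)^{\omega(1)}$. The sum is therefore at most $\sum_{j\ge0}(j+1)d^{-\gamma j/10}\le2$, which proves~\eqref{eq:moment}.\qed

\subsection{Proof of Proposition~\ref{prop:z}}\label{apd:z}

Let $R_t$ be the truncation of $R$ at degree $t$. Since $R(\alpha)<\infty$, there is a constant $t$ with $R_t\ge(1-\eps)R$ on $(0,\alpha]$. Use the construction of Section~\ref{sec:enum} with $\ell=\lfloor\eta\log d/\kappa\rfloor$, where $\eta>0$ is a small constant depending on $t$ and $\eps$. By~\eqref{eq:kappa}, $\ell\to\infty$. Condition 1 of Definition~\ref{def:adm} holds with $\Delta=t+2$.

\medskip\noindent\textbf{Density.}
Let $X$ be a set of non-root vertices. Each vertex of $X$ off the path accounts for at most one edge, the one to its parent. Split the other vertices of $X$ into maximal intervals of the path. An interval of $L$ vertices starting at $1$ has $L$ path edges, counting the edge to the root, and at most $2\beta L$ marks. Any other interval has $L-1$ path edges and at most $2\beta L+1$ marks. Each chord uses two marks, so $\en(X\cup\{\mathrm{root}\})\le(1+\beta)|X|$. Since $np^{1+\beta}\ge n^{\delta-\beta}\ge d^\eps$, Condition 2 holds with $\gamma=\eps$.

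\medskip\noindent\textbf{Enumeration.}
The generating function of the sequences of $\ell$ trees is $R_t^\ell$. So for some $s\in[\ell,t\ell]$, at least $R_t(x)^\ell x^{-s}/(t\ell)$ sequences have $s$ vertices in total. There are at least $m!$ matchings.

Each rooted isomorphism class arises at most $s4^m$ times. Indeed, choose the last vertex of the path, and repeatedly delete leaves other than this vertex and the root. What remains is the path with its chords. Tracing the path from the root involves at most $2m$ binary choices, and the path determines the trees and the matching. The number of classes is thus at least
\[
D_0=\frac{(1-\eps)^\ell\,e^{\kappa s-c\ell}}{t\ell s}\cdot\frac{m!}{4^m}.
\]
Each has $\sigma=s+m\le2t\ell$ edges, and $\sigma\le\eps\log d/\kappa$ for small $\eta$.

In regime (I) we have $\beta=(1-\eps)\delta$, and we claim that $\log(m!/4^m)\ge c\ell-2\eps\kappa\ell$. If $c\le\eps$, the right side tends to $-\infty$ while the left side is at least $-4$. If $c>\eps$, then $\kappa\asymp c$, so $\ell\asymp\log n/\log\log n$ and $m=(\log n)^{1-o(1)}$. The left side is then $(1-\eps-o(1))c\ell$, which proves the claim. It follows that $\log D_0\ge(1-5\eps)\kappa s$, and we keep $D=\lceil e^{(1-5\eps)\kappa s}\rceil$ classes.

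In regime (II), $\beta$ is a positive constant and $\ell=(\eta+o(1))\log n/\log\log n$. Since $\kappa s\ge c\ell$, we get $D_0\ge n^{\beta\eta-o(1)}$. We keep $D=\lceil n^{\beta\eta/2}\rceil$ classes.

\medskip\noindent\textbf{Conclusion.}
In both regimes $D\ge d^{\Omega(1)}$ and $D(2\Delta)^{2s}\le d^{O_t(\eta)}$. For small $\eta$ the family is therefore admissible and $D\le d^{1/10}$. Proposition~\ref{prop:incoherent} gives (a) with $\mu=D^{-1/2+o(1)}$. In regime (I) we have $\sigma=(1+o(1))s$, which gives (c). Each coordinate of $z$ is a fixed multiple of $\sum_{i=0}^\sigma a_i(-p)^i$ with integers $0\le a_i\le(2n)^\sigma$. Since $\sigma\le\log n$, this gives (b).\qed

\subsection{Proof of Proposition~\ref{prop:rare}}\label{apd:rare}

\noindent\textbf{Part (a).}
Fix $\sfM\in\maR$ and a constant $L$. Let $U$ be a union of at most $L$ copies of $\sfM$ in $K_n$; it has bounded degree. We bound $\E[\inj(\sfM,G)\mid U\subset G]$ by classifying embeddings according to the set $F$ of edges of $\sfM$ that they send into $U$. There are $2^\en=n^{o(1)}$ such sets, and the empty set contributes at most $n^\vn p^\en=n^{o(1)}$.

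Suppose that $F$ spans $b$ vertices and has $i\ge1$ components. It can be placed in $U$ in at most $(L\vn)^iO_L(1)^\vn$ ways. Moreover $|F|\le\theta b-(i-1)/2$: this follows from~\eqref{eq:arcs} unless $F$ contains the whole cycle, in which case it is immediate. By~\eqref{eq:tune}, the contribution of $F$ is at most
\[
n^{o(1)}(L\vn)^i\,n^{\vn-b}p^{\en-|F|}\le n^{o(1)}(n^\vn p^\en)^{1-b/\vn}(L\vn\sqrt p)^{i-1}\le n^{o(1)} .
\]
Applying this bound $L$ times gives $\E[\inj(\sfM,G)^L]\le n^{o(1)}$, uniformly in $\sfM$. Since $|\maR|\le(2m)^m=n^{O(1)}$, Markov's inequality with large $L$ and a union bound prove (a).

\medskip\noindent\textbf{Part (b).}
Fix distinct vertices $u,w$. Choose $\sfM\in\maR$ uniformly, and embed it uniformly in $K_n$ with its root edge sent to $(u,w)$. Let $S$ be the image of the other $\en-1$ edges, and let $S'$ be an independent copy of $S$. Janson's inequality~\cite{janson} states that none of a list of edge sets $S_i$ is contained in $G$ with probability at most
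\[
\exp\Big(-\big(\textstyle\sum_ip^{|S_i|}\big)^2\Big/\sum_{i,j:\,S_i\cap S_j\ne\emptyset}p^{|S_i\cup S_j|}\Big).
\]
For the list of all outcomes of $S$, this equals $e^{-1/\Gamma}$, where
\[
\Gamma=\E\big[p^{-|S\cap S'|}\mathbf 1\{S\cap S'\ne\emptyset\}\big]\le\max_{S'}\sum_{\emptyset\ne F\subset S'}\P[F\subset S]\,p^{-|F|}.
\]
The sum has $n^{o(1)}$ terms. It suffices to bound each by $n^{-\Omega(1)}$, since a union bound over $u,w$ then proves (b).

Let $F$ have $b\ge1$ vertices other than $u,w$. By Lemma~\ref{lem:family}, at the cost of a constant factor we may compute $\P[F\subset S]$ with an unconditioned uniform matching. Choose which edges of $F$ are to be chords, and let $y$ be their number. The other edges must form disjoint paths, and at most $b+1-|F|+y$ of these paths, counting single vertices, avoid $u$ and $w$. So the vertices of $F$ have at most $2^b\vn^{\,b+1-|F|+y}$ placements on the cycle.

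A given placement agrees with the embedding with probability at most $2n^{-b}$. The required chords are present with probability at most
\[
\frac{O(1)^y}{(2m-1)(2m-3)\cdots(2m-2y+1)}\le\big(O(1)/\vn\big)^y .
\]
Consequently
\[
\P[F\subset S]\,p^{-|F|}\le n^{o(1)}/Q,\qquad\text{where }Q=(n/\vn)^b(p\vn)^{|F|}.
\]
Note that $p\vn<1$ and that, by~\eqref{eq:tune},
\[
\big[(n/\vn)(p\vn)^\theta\big]^\vn=n^\vn p^\en\,\vn^m=n^{(2-a)(1+\eps)+o(1)}\ge1 .
\]
If $b+2\le(1-\eps/4)\vn$, apply~\eqref{eq:rooted} to the motif of $S'$. It gives $|F|\le\theta b-\min\{\theta-1,1\}$, so $Q\ge(p\vn)^{-\min\{\theta-1,1\}}=n^{\Omega(1)}$. Otherwise we use $|F|+1\le\theta(b+2)$, which holds because every subgraph of the motif has at most $\theta$ edges per vertex. This gives
\[
Q\ge\frac{n^{(2-a)(1+\eps)(1-\eps/4)-o(1)}}{(n/\vn)^2\,p\vn}\ge n^{\eps/2}. \tag*{\qed}
\]

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:light}}\label{apd:light}

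The expected number of subgraphs of $G$ with $v$ vertices and $v+j\le k$ edges is at most
\[
(en/v)^v(evp/2)^{v+j}\le(4d)^v(2kp)^j .
\]
There are at most $k^2$ pairs $(v,j)$, so $G$ is light with probability at least $1-1/k$. Take logarithms in the definition of lightness and use $\log k=o(\log d)$. This gives $(1-\delta)j\le(1+o(1))\delta v$, and hence $j\le(1+o(1))\delta(v+j)$. By~\eqref{eq:kappa},
\begin{equation}\label{eq:excess}
k^j\le\exp\big(c(v+j)+o(\kappa k)\big).
\end{equation}

There are at most $R(x)x^{-k-1}\le e^{\kappa(k+1)}$ trees with at most $k$ edges. Any other connected motif consists of a $2$-core with a rooted tree at each core vertex. Let the core have $v$ vertices and $v+j$ edges, where $j\ge0$. The motif has at most $k-j$ vertices, so the number of choices of trees is at most
\begin{equation}\label{eq:trees}
R(x)^vx^{-(k-j)}\le\exp\big(\kappa k-c(v+j)\big).
\end{equation}

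The core is a spanning tree together with $j+1$ further edges. Each leaf of the tree meets one of these edges, so there are at most $2j+2$ leaves. The contour walk of the tree has at most $2k$ steps and changes direction at most $4j+4$ times. The number of cores is therefore at most
\[
\sum_{i\le4j+4}\binom{2k}{i}\cdot\binom{k^2}{j+1}\le k^{j+1}\Big(\frac{ek}{j+1}\Big)^{j+1}\sum_{i\le4j+4}\binom{2k}{i}.
\]
Apart from $k^j$, this is $e^{O(k)}$, and it is $e^{o(k)}$ when $j=o(k)$. Light motifs have $j=o(k)$ in regime (I), and $\kappa\to\infty$ in regime (II). In both regimes there are thus at most $k^je^{o(\kappa k)}$ cores. Multiply by~\eqref{eq:trees}, apply~\eqref{eq:excess}, and sum over $v$ and $j$.\qed

\subsection{Proof of Lemma~\ref{lem:family}}\label{apd:family}

We use the following consequence of the theorem of Bender and Canfield~\cite{bender}. In the configuration model with bounded degrees and a growing number of edges, the probability of obtaining a simple graph that shares no edge with a given graph of bounded degree is bounded away from zero. It remains to show that a uniform matching satisfies~\eqref{eq:rooted} w.h.p. Let $X$ consist of $i$ maximal arcs, and let $C$ be a large constant.

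\medskip\noindent\textbf{Case 1: $i\ge4\theta$.}
By~\eqref{eq:arcs}, $\en(X)\le\theta(|X|-2)$, which implies~\eqref{eq:rooted}.

\medskip\noindent\textbf{Case 2: $|X|\le C$.}
There are $O(\vn^{i-1})$ such sets containing the root edge. Each contains $i$ or more chords with probability $O(\vn^{-i})$. So w.h.p.\ all of them satisfy $\en(X)\le|X|-1$. This implies~\eqref{eq:rooted} because $|X|\ge3$.

\medskip\noindent\textbf{Case 3: $i<4\theta$ and $|X|>C$.}
There are $O(\vn^{8\theta})$ such sets. If~\eqref{eq:rooted} fails, then $X$ contains at least $y=\lceil(\theta-1)|X|-2\theta\rceil$ chords, while it carries at most $2y+8\theta$ half-edges. Any given $2y$ half-edges are matched among themselves with probability
\[
\prod_{l=0}^{y-1}\frac{2y-1-2l}{2m-1-2l}\le(y/m)^y .
\]
The failure probability for $X$ is thus at most $(2m)^{8\theta}(y/m)^y$. We have $(\theta-1)C-2\theta\le y\le(1-\eps/4)m$, and $y\log(m/y)$ is concave in $y$. For large $C$ it follows that $(y/m)^y\le\vn^{-20\theta}$ throughout this range. A union bound completes the proof.\qed

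\section{Auxiliary Results}

\begin{lemma}[After Petridis~\cite{petridis}]\label{lem:petridis}
Let $X_0\ne\{0\}$ and $\maB$ be subspaces of a finite-dimensional commutative real algebra with unit, and suppose that $\dim X_0\maB\le\Lambda\dim X_0$. Then some nonzero subspace $X\subset X_0$ satisfies $\dim X\maB^i\le\Lambda^i\dim X$ for all $i\ge1$.
\end{lemma}

\begin{proof}
Choose a nonzero $X\subset X_0$ that minimizes $\Lambda_0=\dim X\maB/\dim X$, so that $\Lambda_0\le\Lambda$. We show by induction on $\dim C$ that $\dim X\maB C\le\Lambda_0\dim XC$ for every subspace $C$. Taking $C=\maB^{i-1}$ then proves the lemma.

Write $C=C_0+\R f$ with $\dim C_0=\dim C-1$, and put $X_1=\{y\in X:yf\in XC_0\}$. Then
\[
\dim XC=\dim XC_0+\dim X-\dim X_1 .
\]
Since $X_1\maB f\subset X\maB C_0$, we also have
\[
\dim X\maB C\le\dim X\maB C_0+\dim X\maB-\dim X_1\maB .
\]
By minimality, $\dim X_1\maB\ge\Lambda_0\dim X_1$. The induction hypothesis now bounds the right side by $\Lambda_0\dim XC$.
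\end{proof}

\begin{thebibliography}{99}\small
\bibitem{barak} B.~Barak, C.-N.~Chou, Z.~Lei, T.~Schramm and Y.~Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. \emph{NeurIPS}, 2019.
\bibitem{bender} E.~A.~Bender and E.~R.~Canfield. The asymptotic number of labeled graphs with given degree sequences. \emph{J. Combin. Theory Ser. A} 24, 1978.
\bibitem{chen} Y.~Chen. The second reconstruction transition for random graphs from 2-neighborhoods. arXiv:2611.07890, 2026.
\bibitem{ding} J.~Ding, H.~Du and Z.~Li. Low-degree hardness of detection for correlated \ER graphs. \emph{Ann. Statist.} 53, 2025.
\bibitem{farhadian} A.~Farhadian. Almost every $n$-vertex graph is determined by its $3\log_2n$-vertex subgraphs. arXiv:1805.05387, 2018.
\bibitem{gervens} T.~Gervens, M.~Grohe, L.~H\"artel and P.~da~Silva Fonseca. The complexity of homomorphism reconstruction revisited. arXiv:2602.12780, 2026.
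\bibitem{grochow} J.~A.~Grochow and J.~Urisman. Geometric complexity theory and graph isomorphism. arXiv:2606.26244, 2026.
\bibitem{huang} D.~Huang and P.~Yang. Testing correlation in graphs by counting bounded degree motifs. arXiv:2510.25289, 2025.
\bibitem{janson} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{johnston} T.~Johnston, G.~Kronenberg, A.~Roberts and A.~Scott. Shotgun assembly of random graphs. Preprint, 2023.
\bibitem{kostochka} A.~V.~Kostochka and D.~B.~West. On reconstruction of graphs from the multiset of subgraphs obtained by deleting $\ell$ vertices. arXiv:2004.05527, 2020.
\bibitem{kruskal} J.~B.~Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.
\bibitem{lecouvey} C.~Lecouvey. Pl\"unnecke and Kneser type theorems for dimension estimates. \emph{Combinatorica} 34, 2014.
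\bibitem{lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{mao} C.~Mao, Y.~Wu, J.~Xu and S.~H.~Yu. Testing network correlation efficiently via counting trees. \emph{Ann. Statist.} 52, 2024.
\bibitem{milo} R.~Milo, S.~Shen-Orr, S.~Itzkovitz, N.~Kashtan, D.~Chklovskii and U.~Alon. Network motifs: simple building blocks of complex networks. \emph{Science} 298, 2002.
\bibitem{mossel} E.~Mossel and N.~Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.
\bibitem{muller76} V.~M\"uller. Probabilistic reconstruction from subgraphs. \emph{Comment. Math. Univ. Carolinae} 17, 1976.
\bibitem{muller77} V.~M\"uller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. \emph{J. Combin. Theory Ser. B} 22, 1977.
\bibitem{odlyzko} A.~M.~Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 1988.
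\bibitem{otter} R.~Otter. The number of trees. \emph{Ann. of Math.} 49, 1948.
\bibitem{petridis} G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica} 32, 2012.
\bibitem{rucinski} A.~Ruci\'nski and A.~Vince. Strongly balanced graphs and random graphs. \emph{J. Graph Theory} 10, 1986.
\bibitem{sipser} M.~Sipser and D.~A.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{wu} Y.~Wu, J.~Xu and S.~H.~Yu. Testing correlation of unlabeled random graphs. \emph{Ann. Appl. Probab.} 33, 2023.
\end{thebibliography}

\end{document}
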